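# Lower Bounds for Selecting Among Stationary Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary diffusions model a causal system through the stationary density of a stochastic differential equation (SDE). The kernel deviation from stationarity (KDS) of Lorch, Krause and Schölkopf fits such models without simulating them. We show how far this approach can be improved by studying the choice between two known contractive diffusions in $\mathbb R^d$ whose stationary densities are $\varepsilon$ apart in total variation.

First, let the noise have unit scale, $d\ge3$ and $\varepsilon\le d^{-C}$. Every method that inspects the drifts only at the data points, with derivatives of all orders, needs $\varepsilon^{-\Omega(d)}$ observational samples in the worst case. The Gaussian KDS attains $\varepsilon^{-O(d)}$, whereas $O(\varepsilon^{-2})$ samples suffice with simulation.

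Second, suppose that the noise scales may differ by polynomial factors and that learning with errors is hard. We construct two one-hidden-layer sigmoid drifts of polynomial width that predict opposite signs for the effect of $x_1$ on $x_2$. Polynomially many observational samples determine which is correct. Yet no polynomial-time algorithm does noticeably better than guessing, even given both sets of weights and data from bounded shift interventions on all other variables. Neither obstruction arises for reversible diffusions in the same class.

## 1 Introduction

Many experiments record each unit only once, after it has settled into a steady state. To predict interventions from such data, Lorch et al. (2024) model the observations by the stationary density of an SDE

$$\mathrm dx_t=f(x_t)\,\mathrm dt+\sigma(x_t)\,\mathrm dW_t .$$

The likelihood of this model has no closed form. Their objective, the KDS, avoids it by testing stationarity directly, which requires $f$ and $\sigma$ only at the data points. For Matérn kernels and bounded, nondegenerate coefficients, they prove that the KDS vanishes exactly when the data density is stationary.

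Consistency does not say how many samples, or how much time, it takes to reject a wrong model. For reversible diffusions that mix rapidly, score matching does so efficiently. One may hope that a better kernel, higher derivatives of the drift, or a learned test function would do the same in general. We show that this fails already for two candidate models, both of which forget their initial state at a dimension-free exponential rate.

**Avoiding simulation has an exponential price.** Suppose that the noise has unit scale, $d\ge3$, and the stationary densities are $\varepsilon\le d^{-C}$ apart. Any method that sees the drifts only in infinitesimal neighborhoods of the data needs $\varepsilon^{-\Omega(d)}$ observational samples in the worst case (Theorem 2). This bound uses no computational assumption.

**The KDS is optimal up to a constant in the exponent.** In the same setting, the KDS with a suitable Gaussian bandwidth needs $\varepsilon^{-O(d)}$ samples. With simulation, $O(\varepsilon^{-2})$ samples and polynomial time suffice (Proposition 3).

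**With unequal noise, simulation does not suffice either.** Now let the noise scales differ by polynomial factors, and assume that learning with errors (LWE) is hard. In the neural model class of Lorch et al., at polynomial width, the sign of a causal effect can be determined by polynomially many samples and still be infeasible to compute (Theorem 4). All variables are observed, the graph is known and has one cycle, and the only unknown is one bit.

Section 2 fixes the model class. Section 3 treats simulation-free inference, and Section 4 treats arbitrary efficient algorithms. Section 5 discusses related work. The main text sketches the arguments, and Appendix B contains the full proofs.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian density, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

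**Contractive stationary diffusions.** For $\kappa\ge1$, the class $\mathcal M_d(\kappa)$ consists of the SDEs

$$\mathrm dx_t=f(x_t)\,\mathrm dt+\sqrt2\,S\,\mathrm dW_t,\qquad f(x)=-x+g(x). \tag{1}$$

Here $g:\mathbb R^d\to\mathbb R^d$ is smooth and $\frac12$-Lipschitz with $|g|\le1$, and $S$ is constant and diagonal with entries in $[1/\kappa,1]$. The case $\kappa=1$ is *unit noise*. The generator is $\mathcal Lh=f\cdot\nabla h+\operatorname{tr}(S^2\nabla^2h)$.

A *shift intervention* replaces $f$ by $f+\delta$ for some $\delta\in\mathbb R^d$, and $\mu^\delta$ denotes the resulting stationary density. The model is *reversible* if $f=S^2\nabla\log\mu$. The following standard estimates show that stability and mixing are not obstacles in this class.

**Lemma 1.** *Let $f,f'$ be possibly shifted drifts of models in $\mathcal M_d(\kappa)$ with the same $S$.*

*(a) The drift $f$, with shift $\delta$, has a unique stationary density $\mu$. It is the law of $\delta+S\xi+b$ for some $\xi\sim\gamma$ and some random $b$ with $|b|\le1$. If $x_0\sim\nu$, then*

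$$\mathrm{TV}(\mathrm{law}(x_t),\mu)\le\kappa\,\mathcal W_1(\nu,\mu)\,(e^t-1)^{-1/2},$$

*where $\mathcal W_1$ is the Wasserstein distance.*

*(b) Let $\mu'$ be stationary for $f'$. There is a smooth $\phi$ with $|\nabla\phi|\le\pi\kappa$ and $\mathbb E_{\mu'}[(f'-f)\cdot\nabla\phi]\ge\frac12\mathrm{TV}(\mu,\mu')$. In particular, $\mathrm{TV}(\mu,\mu')\le2\pi\kappa\,\mathbb E_{\mu'}|f'-f|$.*

**The kernel deviation from stationarity.** Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Under regularity conditions that hold for Gaussian kernels and the models (1), Lorch et al. (2024, Theorem 2) show that

$$\mathrm{KDS}(\mathcal L,\mu):=\Big(\sup_{\|h\|_{\mathcal H}\le1}\mathbb E_\mu\mathcal Lh\Big)^2=\mathbb E_{x,x'\sim\mu}\big[\mathcal L_x\mathcal L_{x'}k(x,x')\big].$$

The *empirical KDS* is the corresponding U-statistic.

**Model selection.** An *$\varepsilon$-instance* is a pair $(f_+,f_-)$ of models in $\mathcal M_d(\kappa)$ with a common $S$ and $\mathrm{TV}(\mu_+,\mu_-)\ge\varepsilon$. A *rule* receives the pair and $N$ independent samples from $\mu_\theta$, where $\theta\in\{+1,-1\}$ is unknown. It *solves* the instance if it outputs $\theta$ with probability at least $2/3$ for both values of $\theta$. With unlimited computation, $O(\varepsilon^{-2})$ samples suffice, by counting the samples in $\{\mu_+>\mu_-\}$ (the Scheffé test; Devroye and Lugosi, 2001).

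**Learning with errors.** Let $q$ be the smallest prime above $n^4$, and let $s\in\mathbb Z_q^n$ be uniform. An LWE sample is a pair $(b,\langle b,s\rangle/q+\zeta\bmod1)$ with $b\in\mathbb Z_q^n$ uniform and $\zeta\sim\mathcal N(0,n^{-6})$.

The *LWE assumption* states that every polynomial-time algorithm has advantage $n^{-\omega(1)}$ in distinguishing such samples from uniform ones. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017). As usual, algorithms handle real numbers to polynomially many bits.

## 3 The Price of Simulation-Free Inference

### 3.1 A Lower Bound for All Simulation-Free Rules

We call a rule *simulation-free* if its output distribution is unchanged when $f_+$ and $f_-$ are replaced by drifts that agree with them in some neighborhood of every data point. Such a rule may use all derivatives of both drifts at the data, randomness, and unlimited computation.

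Comparing empirical KDS values is simulation-free for every kernel, including kernels chosen from the data and from the drifts at the data. So are score matching and the Stein-type KDS of Bleile et al. (2026). The definition excludes kernels designed from the global form of the candidates, to which we return in Section 4.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$ and $0<\varepsilon\le d^{-C}$. A simulation-free rule that solves every $\varepsilon$-instance in $\mathcal M_d(1)$ needs*

$$N\ge\varepsilon^{-cd}$$

*samples. This remains true for instances in which both stationary densities are strongly log-concave.*

To prove this, we divide space into exponentially many cells and give each a random sign. The sign enters the drifts only in an outer layer of the cell, where the two stationary densities agree exactly. There it drives a probability current through the core of the cell.

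In the core, the drifts do not depend on the sign, and the densities differ by an amount proportional to it. A sample from the core is therefore informative only to someone who looks up the drift in the outer layer. A simulation-free rule cannot do that until two samples fall into the same cell.

### 3.2 Tightness

The next result shows that the KDS nearly attains this bound. It also shows that the bound requires both irreversibility and the restriction to simulation-free rules.

**Proposition 3.** *Let $d\ge3$ and $0<\varepsilon\le1$.*

*(a) For a Gaussian kernel with bandwidth $c\varepsilon/\sqrt d$, choosing the smaller empirical KDS solves every $\varepsilon$-instance in $\mathcal M_d(1)$ with $(d/\varepsilon)^{Cd}$ samples.*

*(b) A rule that evaluates the drifts along simulated paths solves every $\varepsilon$-instance in $\mathcal M_d(1)$ with $O(\varepsilon^{-2})$ samples and $\mathrm{poly}(d/\varepsilon)$ operations and drift evaluations.*

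*(c) Score matching solves every $\varepsilon$-instance in $\mathcal M_d(\kappa)$ whose two models are reversible with $O(\kappa^{12}d^2\varepsilon^{-4})$ samples.*

Thus, for $\varepsilon\le d^{-C}$, the optimal simulation-free sample complexity in $\mathcal M_d(1)$ is $\varepsilon^{-\Theta(d)}$. Part (c) is a version of the known efficiency of score matching under rapid mixing (Koehler et al., 2023), included for comparison.

## 4 The Hardness of Causal Prediction

We now give the learner complete descriptions of both models and restrict only its running time.

### 4.1 A Causal Effect Whose Sign Cannot Be Computed Efficiently

Following Lorch et al. (2024), an *MLP model* has constant diagonal noise and mechanisms

$$f(x)_j=-x_j+b^j+w^j\cdot\varsigma(U^jx+v^j).$$

Here $\varsigma$ is the logistic sigmoid and the $j$-th column of $U^j$ is zero.

**Theorem 4.** *There are absolute constants $c,C,\lambda>0$ and a randomized polynomial-time algorithm with the following properties. For large $n$ and $d=3n^2+3$, it outputs MLP models $f_+,f_-\in\mathcal M_d(d^C)$ with a common $S$ and with widths and weights at most $d^C$. The models differ only in the signs of some output weights of mechanisms $1$ and $2$. Apart from self-regulation, their only cycle is $x_1\leftrightarrows x_2$. Moreover:*

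*(i) **The effects are opposite.** For $|t|\le1$ and $\theta=\pm1$,*

$$\big|\mathbb E_{\mu_\theta^{te_1}}[x_2]-\mathbb E_{\mu_\theta}[x_2]-\theta\lambda t\big|\le e^{-cn}.$$

*(ii) **The data determine the sign.** With probability at least $1-e^{-cn}$ over the pair, $\mathrm{TV}(\mu_+,\mu_-)\ge d^{-C}$. Polynomially many observational samples then determine $\theta$ with high probability.*

*(iii) **The sign is hard to compute.** Let $\theta$ be uniform. Give a polynomial-time algorithm both models and independent samples from $\mu_\theta^\delta$, for adaptively chosen $\delta\in[-1,1]^d$ with $\delta_1=\delta_2=0$. Under the LWE assumption, it outputs $\theta$ with probability at most $\frac12+n^{-\omega(1)}$.*

Part (iii) follows the evaluation protocol of Lorch et al., in which a model is trained on shifts of some variables and tested on shifts of others. By Proposition 3(b), parts (ii) and (iii) cannot hold together with unit noise.

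### 4.2 The Construction

Put $m=n^2$ and write $x=(y,z,p)\in\mathbb C^m\times\mathbb R^m\times\mathbb R^3$, with $y_1=x_1+ix_2$. Draw $D\in\{0,\dots,q-1\}^{(m-n)\times n}$ uniformly and set

$$M=\begin{pmatrix}I_{m-n}&-D\\0&qI_n\end{pmatrix},\qquad\varphi(z)=2\pi n^{-2}Mz. \tag{2}$$

The networks approximate the system

$$\begin{aligned}
\mathrm dp&=-p\,\mathrm dt+\sqrt2\,\mathrm dW^p,\qquad \mathrm dz=-z\,\mathrm dt+\sqrt2\,\mathrm dW^z,\\
\mathrm dy_j&=\big(-y_j+\eta\,a(p)\,e^{i\varphi_j(z)}+\mathbf 1_{j=1}\,i\theta\omega\,r(p)\,y_1\big)\mathrm dt+\sqrt2\,\sigma\,\mathrm dW^y_j .
\end{aligned}\tag{3}$$

The real and imaginary parts of $W^y$ are independent Wiener processes, and $\eta,\omega,\sigma$ are small positive numbers. The gates $a$ and $r$ have disjoint supports. While $a(p)>0$, the system *writes* the phases $\varphi(z)$ into $y$. While $r(p)>0$, it *turns* $y_1$ in the direction $\theta$.

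Time must pass between writing and turning, and $z$ diffuses in the meantime. A snapshot therefore misses part of the noise that produced the written phases. This missing noise plays the role of the LWE error, so the weights need not contain any secret. It makes the phases look uniform to an efficient observer, and a uniform phase looks the same whichever way it is turned.

The phases are not actually uniform, because an integer combination of them is nearly constant. That combination reveals the direction of the turn, but it corresponds to a short lattice vector, which is hard to find.

### 4.3 Consequences for Learning Objectives

Theorem 4 rules out a polynomial version of consistency for every efficiently estimable objective. This includes objectives with rollouts, learned test functions, or kernels tailored to the model.

**Corollary 5.** *Let $\mathcal D(f,\mu)\ge0$ vanish when $\mu$ is the stationary density $\mu_f$ of $f$. Suppose that, for MLP models $f\in\mathcal M_d(\kappa)$ of description length $L$, it can be estimated from samples of $\mu$ to accuracy $\alpha$, with probability $0.9$, in time $\mathrm{poly}(L\kappa/\alpha)$. Under the LWE assumption, there is no constant $C$ such that*

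$$\mathcal D(f,\mu)\ge\big(\mathrm{TV}(\mu_f,\mu)/(L\kappa)\big)^C$$

*for all such $f$ and all stationary densities $\mu$ of such models.*

Indeed, by part (ii), $\mathcal D(f_+,\mu_\theta)$ would be zero for $\theta=+1$ and at least inverse polynomial for $\theta=-1$. Estimating it would contradict part (iii).

## 5 Related Work

**Learning stationary diffusions.** Moment conditions based on the generator go back to Hansen and Scheinkman (1995), and Lorch et al. (2024) kernelize them. Bleile et al. (2026) give a cheaper variant that vanishes only at reversible models. Schwank and Drton (2026a) construct a consistent kernel estimator for drifts on a known acyclic graph. For kinetic Ising models, Dettmer and Berg (2017) found empirically that inference from snapshots needs many more samples out of equilibrium, and asked for more efficient methods. Our results give worst-case obstructions to such improvements for diffusions.

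**Identifiability.** Dettling et al. (2023) and Schwank and Drton (2026b) identify drifts on graphs without two-cycles, under linearity and convexity assumptions respectively. Zweig et al. (2025) and Salehkaleybar (2026) study how many interventions identify parametric drifts. Van Seeventer and Salehkaleybar (2026) study the signs of effects in linear models. A familiar obstruction in this literature is a rotation that preserves the stationary density. The rotation in (3) changes the density, but in a way that efficient algorithms cannot detect.

**Limits of Stein-type objectives.** Gorham and Mackey (2017) show that kernel Stein discrepancies with light-tailed kernels can miss non-convergence. Koehler et al. (2023) show that score matching (Hyvärinen, 2005) is inefficient when isoperimetry is poor. Theorem 2 applies to all simulation-free rules and to strongly log-concave densities. Random signs and a collision bound are standard in testing lower bounds (Paninski, 2008). The new step is to hide the signs from a learner who can evaluate both candidate drifts at every sample.

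**Cryptographic hardness.** Distributions that are statistically far but computationally close are classical (Goldreich, 1990). Bhatnagar et al. (2011) prove that convergence diagnostics are hard for Markov chains specified by circuits. Bruna et al. (2021) and Song et al. (2021) use lattices to prove hardness of learning mixtures and periodic neurons, where the secret is an unknown high-dimensional parameter. In Theorem 4, the candidates are public and shallow, and the secret is past Brownian noise. The statistic in part (ii) adapts the decryption step of Gentry et al. (2008).

## 6 Conclusion

For contractive diffusions with unit noise, at accuracy $\varepsilon\le d^{-C}$, no simulation-free objective improves on the worst-case sample complexity of the KDS by more than a constant factor in the exponent. Simulation removes this cost. With polynomially unequal noise and under LWE, no efficient objective can replace the likelihood.

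Both results are worst-case and asymptotic. We have not optimized the exponents, and the networks in Theorem 4 are wide and have many parents per variable. The best constant in Theorem 2 remains open, as does the complexity of selection for bounded in-degree.

## A Additional Background

Auxiliary notation is local to each subsection. *Exponentially small* means at most $e^{-cn}$ for large $n$.

### A.1 Change of Measure

Consider two processes with the same initial law and the noise of (1). Suppose the first has an adapted drift $b_t$ and the second has a Lipschitz drift $f$. By Girsanov's theorem and Pinsker's inequality, their path laws on $[0,T]$ satisfy

$$\mathrm{TV}^2\le\kappa^2\,\mathbb E\int_0^T|b_t-f(x_t)|^2\,\mathrm dt, \tag{4}$$

where the expectation is over the first process.

### A.2 The Dual Form of LWE

We use a standard reformulation of LWE (cf. Micciancio and Mol, 2011).

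**Lemma 6.** *Let $M$ be as in (2). Under the LWE assumption, given $D$, polynomially many independent vectors $M\zeta\bmod1$ with $\zeta\sim\mathcal N(0,n^{-6}I_m)$ are computationally indistinguishable from independent uniform vectors in $(\mathbb R/\mathbb Z)^m$.*

*Proof.* The first components of $2n$ LWE samples span $\mathbb Z_q^n$ except with probability $q^{-n}$. Choose $n$ of them that form an invertible matrix $B_2$, and let $m-n$ fresh samples form $B_1$. Then $D=B_1B_2^{-1}\bmod q$ is uniform.

Let $u=(u_1,u_2)$ collect the corresponding second components. For LWE samples, the secret cancels in $Mu=(u_1-Du_2,qu_2)\bmod1$, leaving $M\zeta\bmod1$. For uniform samples, $Mu\bmod1$ is uniform given $D$, because $M$ is a nonsingular integer matrix.

This proves the claim for one vector. Both distributions can be sampled given $D$, so a hybrid argument extends it to polynomially many. ∎

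### A.3 Cosines as Sigmoid Networks

**Lemma 7.** *For $R,n\ge1$, there is a one-hidden-layer sigmoid network $\chi:\mathbb R\to\mathbb R$ whose size and weights are polynomial in $R$ and $n$, such that $|\chi|+|\chi'|\le C$ on $\mathbb R$ and $|\chi-\cos|\le Ce^{-n}$ on $[-R,R]$.*

*Proof.* Let $\rho(t)=\varsigma(t+\frac12)-\varsigma(t-\frac12)$. Then $|\rho(t)|+|\rho'(t)|\le Ce^{-|t|}$, and its Fourier transform is $\hat\rho(u)=2\pi\sin(u/2)/\sinh(\pi u)$. Poisson summation gives

$$\frac1n\sum_{j\in\mathbb Z}e^{ij/n}\rho(t-j/n)=\sum_{l\in\mathbb Z}\hat\rho(1+2\pi nl)\,e^{i(1+2\pi nl)t}=\hat\rho(1)e^{it}+O(e^{-n}).$$

Take real parts, divide by $\hat\rho(1)\ne0$, and keep the terms with $|j|/n\le R+n$. The decay of $\rho$ and $\rho'$ gives both bounds. ∎

## B Proofs

### B.1 Proof of Lemma 1

(a) We have $(f(x)-f(x'))\cdot(x-x')\le-\frac12|x-x'|^2$. Two solutions driven by the same noise therefore approach each other at rate $e^{-t/2}$, which gives existence and uniqueness. Variation of constants gives the representation, with $b=\int_{-\infty}^0e^sg(x_s)\,\mathrm ds$.

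For mixing, we use coupling by change of measure (Arnaudon et al., 2006). Start two solutions at $x$ and $x'$ with the same noise. Until they meet, push the second toward the first at speed

$$u_s=|x-x'|\,e^{s/2}/(e^t-1).$$

Their distance satisfies $\dot\varrho\le-\varrho/2-u_s$, so they meet by time $t$. Since $\int_0^tu_s^2\,\mathrm ds=|x-x'|^2/(e^t-1)$, inequality (4) bounds the distance between the transition kernels:

$$\mathrm{TV}\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le\kappa|x-x'|(e^t-1)^{-1/2}. \tag{5}$$

Now integrate over a coupling of $\nu$ and $\mu$.

(b) Choose $\psi\in C_c^\infty$ with $0\le\psi\le1$ and $\mathbb E_{\mu'}\psi-\mathbb E_\mu\psi\ge\frac12\mathrm{TV}(\mu,\mu')$. Put $\phi=\int_0^\infty(P_t\psi-\mathbb E_\mu\psi)\,\mathrm dt$. By (5) and $\int_0^\infty(e^t-1)^{-1/2}\mathrm dt=\pi$, this function is $\pi\kappa$-Lipschitz. It solves $\mathcal L\phi=\mathbb E_\mu\psi-\psi$ and is smooth by elliptic regularity.

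Both $\nabla\phi$ and $\mathcal L'\phi=\mathcal L\phi+(f'-f)\cdot\nabla\phi$ are bounded, so Itô's formula gives $\mathbb E_{\mu'}\mathcal L'\phi=0$. Hence $\mathbb E_{\mu'}[(f'-f)\cdot\nabla\phi]=\mathbb E_{\mu'}\psi-\mathbb E_\mu\psi$. ∎

### B.2 Proof of Theorem 2

Write $x=(z,y)\in\mathbb R^n\times\mathbb R^2$, so that $n=d-2$ and $x_d=y_2$. Let $\mathcal O=\Delta-x\cdot\nabla$, which satisfies $\operatorname{div}(\gamma\nabla u)=\gamma\,\mathcal Ou$.

**Step 1: cells.** Fix an integer $K\ge2$, and let $\Phi$ be the standard normal distribution function. The hyperplanes $K\Phi(z_i)\in\mathbb Z$ cut $\mathbb R^d$ into $K^n$ cells of equal Gaussian mass.

Put $\alpha=1/(20n)$. Choose smooth $1$-periodic functions $b_1,b_2$ with values in $[0,1]$ and $j$-th derivatives of order $O_j(n^j)$, such that:

- $b_1$ vanishes within $\alpha$ of $\mathbb Z$ and equals $1$ at distance at least $2\alpha$;
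- $b_2$ vanishes within $3\alpha$ of $\mathbb Z$ and equals $1$ at distance at least $4\alpha$.

Fix $\beta_0\in C_c^\infty((-3,3)^2)$ that is even in $y_1$ and equals $1$ on $[-2,2]^2$. Fix a nonzero $w\in C_c^\infty((-1,1)^2)$ that is odd in $y_1$. Define

$$\beta(x)=\beta_0(y)\prod_{i=1}^nb_1(K\Phi(z_i)),\qquad t(z)=\prod_{i=1}^nb_2(K\Phi(z_i)).$$

The *core* $\Omega$ is the interior of $\{\beta=1\}$. It contains the support of $t(z)w(y)$. A union bound gives $\gamma(t=1)\ge1-8n\alpha>\frac12$.

**Step 2: two divergence-free currents.** Let $u_0(y)=\int_0^{y_1}e^{s^2/2}\mathrm ds$, so that $\mathcal Ou_0=0$, and put $u_\tau=u_0+\tau w$. There is an absolute $\tau_0>0$ such that $\partial_1u_\tau\ge\frac12$ for $|\tau|\le\tau_0$. For such $\tau$, the functions $(u_\tau,y_2)$ are global coordinates on $\mathbb R^2$.

Given $e\in C_c^\infty((-1,1)^2)$, define $H$ by integrating $\gamma(y)e/\partial_1u_\tau$ in $y_2$ along the level curves of $u_\tau$, starting at $y_2=-1$. Then

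$$\partial_2H\,\partial_1u_\tau-\partial_1H\,\partial_2u_\tau=\gamma(y)e.$$

The field $v^e(\tau,y)=(\partial_2H,-\partial_1H)/\gamma(y)$ is smooth in $(\tau,y)$ and vanishes for $y_2\le-1$. It satisfies $\operatorname{div}_y(\gamma v^e)=0$ and $v^e\cdot\nabla_yu_\tau=e$.

For $0<\eta\le\tau_0$ and $\theta=\pm1$, set

$$\tau(z)=\theta\eta\,t(z),\qquad u(x)=u_{\tau(z)}(y),\qquad v=\tau\,v^{\mathcal Ow}(\tau,y)+(\mathcal O\tau)\,v^w(\tau,y).$$

We regard $v$ as a field on $\mathbb R^d$ with zero $z$-components. Then $\operatorname{div}(\gamma v)=0$ and $v\cdot\nabla u=\tau\,\mathcal Ow+w\,\mathcal O\tau=\mathcal Ou$. Consequently

$$P=\gamma v\qquad\text{and}\qquad Q=\gamma(uv-\nabla u)$$

are both divergence-free. Their last components vanish on $\{x_d=-1\}$.

**Step 3: localization.** For $J\in\{P,Q\}$ and $j<d$, let $\Psi_j(x)=\int_{-1}^{x_d}J_j(x_1,\dots,x_{d-1},s)\,\mathrm ds$. Define

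$$J^\beta_j=\partial_d(\beta\Psi_j)\quad(j<d),\qquad J_d^\beta=-\sum_{j<d}\partial_j(\beta\Psi_j).$$

This field is divergence-free. Step 2 gives $\sum_{j<d}\partial_j\Psi_j=-J_d$, so

$$J_j^\beta=\beta J_j+\Psi_j\,\partial_d\beta,\qquad J_d^\beta=\beta J_d-\sum_{j<d}\Psi_j\,\partial_j\beta. \tag{6}$$

Thus $J^\beta=J$ on $\Omega$, and $J^\beta$ vanishes off the support of $\beta$. In particular, it vanishes near the cell boundaries.

**Step 4: the instances.** Assign a sign to each cell, and let $s(x)$ be the sign of the cell containing $x$. Define

$$\mu_{\theta,s}=\gamma\,(1+\eta s\beta u),\qquad f_{\theta,s}=\nabla\log\mu_{\theta,s}+\frac{P^\beta+\eta sQ^\beta}{\mu_{\theta,s}}.$$

For small $\eta$, we have $|\eta\beta u|\le\frac12$, and both functions are smooth. Since $\beta u$ is odd in $y_1$, the function $\mu_{\theta,s}$ is a probability density whose $z$-marginal is standard Gaussian.

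We check that $f_{\theta,s}\in\mathcal M_d(1)$. Call a function *tame* if its partial derivatives of each order $j\ge0$ are bounded by $(dK)^{C_j}$ on $\mathbb R^n\times[-3,3]^2$, uniformly in $\eta$.

The functions $\beta$, $t$ and $\mathcal Ot$ are tame, because $\Phi'$ is a Schwartz function and a derivative of order $j$ affects at most $j$ factors of a product. Hence $u$, $v/\eta$ and $Q/\gamma$ are tame. The ratio $\Psi_j/\gamma$ is an integral of $J_j/\gamma$ over a bounded interval against a fixed smooth weight. By (6), $P^\beta/(\eta\gamma)$ and $Q^\beta/\gamma$ are therefore tame.

It follows that $g=f_{\theta,s}+x$ and $\log(\mu_{\theta,s}/\gamma)$ are $\eta$ times tame functions. Both vanish for $y\notin[-3,3]^2$. Take $\eta=(dK)^{-C_1}$ with $C_1$ a large absolute constant. Then $|g|\le1$, $g$ is $\frac12$-Lipschitz, and $\nabla^2\log\mu_{\theta,s}\preceq-\frac12I$.

By Step 3, $\operatorname{div}(\mu_{\theta,s}f_{\theta,s}-\nabla\mu_{\theta,s})=0$. For a Lipschitz drift, a probability density that solves this equation is stationary (Ethier and Kurtz, 1986, Theorem 4.9.17).

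The instances have two properties.

1. *On $\Omega$, the drifts do not depend on $s$.* There,
$$\mu_{\theta,s}f_{\theta,s}=-x\mu_{\theta,s}+\eta s\gamma\nabla u+\gamma v+\eta s\gamma(uv-\nabla u)=\mu_{\theta,s}\,(-x+v).$$
2. *Off $\Omega$, the densities do not depend on $\theta$.* This holds because $\mu_{+,s}-\mu_{-,s}=2\eta^2s\,\gamma\,t\,w$.

The last identity also gives $\mathrm{TV}(\mu_{+,s},\mu_{-,s})\ge c\eta^2\ge(dK)^{-C_2}$ for every $s$.

**Step 5: indistinguishability.** Draw the signs independently and uniformly. Let $\psi(x^1,\dots,x^N;s)$ be the probability that a simulation-free rule outputs $+1$ on the instance $(f_{+,s},f_{-,s})$.

Fix data points in the interiors of distinct cells. By property 1, $\psi$ does not depend on the sign of any cell whose data point lies in $\Omega$. Averaging over those signs first gives

$$\mathbb E_s\Big[\psi\prod_i\mu_{\theta,s}(x^i)\Big]=\prod_{x^i\in\Omega}\gamma(x^i)\cdot\mathbb E_s\Big[\psi\prod_{x^i\notin\Omega}\mu_{\theta,s}(x^i)\Big].$$

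By property 2, the right side does not depend on $\theta$.

Under either hypothesis, two samples share a cell with probability at most $N^2/(2K^n)$. The two probabilities of outputting $+1$, averaged over $s$, therefore differ by at most $N^2/(2K^n)$. A rule that solves all the instances makes them differ by at least $\frac13$, so $N^2\ge\frac23K^{d-2}$.

Finally, let $\varepsilon\le d^{-4C_2}$ and $K=\lfloor\varepsilon^{-1/C_2}/d\rfloor$. Then every pair is an $\varepsilon$-instance, and $K\ge\varepsilon^{-1/(2C_2)}\ge9$. Hence $N\ge K^{(d-2)/4}\ge\varepsilon^{-d/(24C_2)}$. ∎

### B.3 Proof of Proposition 3

**(a)** Let $k(x,x')$ be the $\mathcal N(0,2b^2I)$ density at $x-x'$, and let $G_b$ be the $\mathcal N(0,b^2I)$ density. The Fourier description of $\mathcal H$ gives $\|\chi*G_b\|_{\mathcal H}\le\|\chi\|_{L^2}$.

The true model has zero KDS. With $V=(f_\theta-f_{-\theta})\mu_\theta$, the wrong model has

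$$\sqrt{\mathrm{KDS}}=\sup_{\|h\|_{\mathcal H}\le1}\int V\cdot\nabla h.$$

Lemma 1(b) provides $\phi$ with $|\nabla\phi|\le\pi$ and $\int V\cdot\nabla\phi\ge\varepsilon/2$. We turn $\phi$ into an element of $\mathcal H$ by truncating and smoothing it.

The translate $\mu_\theta(\cdot-a)$ is stationary for $f_\theta(\cdot-a)$, which differs from $f_\theta$ by at most $\frac32|a|$. Lemma 1(b) therefore gives $\|\mu_\theta(\cdot-a)-\mu_\theta\|_{L^1}\le C|a|$. Since $f_+-f_-$ is bounded and Lipschitz, also $\|V(\cdot-a)-V\|_{L^1}\le C|a|$.

Put $\chi=(\phi-\phi(0))\min\{1,(2-|x|/R)_+\}$ and $h=\chi*G_b$. Then $|\nabla\chi|\le3\pi$, and

$$\int V\cdot\nabla h\ge\frac\varepsilon2-C\mu_\theta(|x|>R)-Cb\sqrt d\ge\frac\varepsilon4$$

for $R=C\sqrt d/\varepsilon$ and $b=c\varepsilon/\sqrt d$. Since $\|h\|_{\mathcal H}\le2\pi R(4R)^{d/2}$, the wrong model has KDS at least $(\varepsilon/d)^{Cd}$.

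By Lemma 1(a), the summands of both U-statistics have second moment at most $(d/\varepsilon)^{Cd}$. Their variances are thus at most $(d/\varepsilon)^{Cd}/N$, and Chebyshev's inequality finishes the proof.

**(b)** Start at $X_0\sim\gamma$ and run $T/\Delta$ steps of

$$X_{l+1}=e^{-\Delta}X_l+(1-e^{-\Delta})g_\theta(X_l)+\sqrt{1-e^{-2\Delta}}\,\xi_l,\qquad\xi_l\sim\gamma.$$

This is (1) with $g_\theta$ frozen during each step. By (4) and Lemma 1(a), the density $\nu_\theta$ of the endpoint satisfies

$$\mathrm{TV}(\nu_\theta,\mu_\theta)\le C\sqrt{Td\Delta}+(e^T-1)^{-1/2}\le\varepsilon/100$$

for suitable $e^{T/2}=O(1/\varepsilon)$ and $1/\Delta=\mathrm{poly}(d/\varepsilon)$.

Let $Z_\theta$ be the likelihood ratio of this chain relative to the chain with $g=0$. It is an explicit product of Gaussian ratios. Under the reference chain, each factor has conditional second moment at most $e^{\tanh(\Delta/2)}$, so $\mathbb EZ_\theta^2\le e^{T/2}$. Moreover,

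$$\nu_\theta(x)=\gamma(x)\,\mathbb E[Z_\theta\mid X_{T/\Delta}=x].$$

The reference chain is reversible, so we can sample it backward from $x$. Averaging $O(\varepsilon^{-3})$ paths gives estimates $\hat\nu_\theta(x)$ with $\int\mathbb E|\hat\nu_\theta-\mu_\theta|\le3\varepsilon/100$.

Let $\psi(x)=\mathbf 1\{\hat\nu_+(x)>\hat\nu_-(x)\}$, computed with fresh randomness at each call. Whenever $\psi$ disagrees with $\mathbf 1\{\mu_+>\mu_-\}$, the gap $|\mu_+-\mu_-|$ is at most the sum of the two estimation errors. Hence $\mathbb E_{\mu_+}\psi-\mathbb E_{\mu_-}\psi\ge0.9\varepsilon$. It remains to compare the mean of $\psi$ on $O(\varepsilon^{-2})$ data points with its means on equally many simulated samples from $\nu_+$ and $\nu_-$.

**(c)** The score of $\mu_\theta$ is $S^{-2}f_\theta$, and the score matching loss is $\ell_\theta=|S^{-2}f_\theta|^2+2\operatorname{div}(S^{-2}f_\theta)$. Integration by parts and Lemma 1(b) give

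$$\mathbb E_{\mu_\theta}[\ell_{-\theta}-\ell_\theta]=\mathbb E_{\mu_\theta}|S^{-2}(f_+-f_-)|^2\ge\Big(\frac{\varepsilon}{2\pi\kappa}\Big)^2.$$

Also $|\ell_+-\ell_-|\le4\kappa^4(|x|+1)+2\kappa^2d$, which has second moment $O(\kappa^8d^2)$. Chebyshev's inequality gives the claim. ∎

### B.4 Proof of Theorem 4

**Parameters.** Let $\psi(t)=\exp(1-1/(1-t^2))$ for $|t|<1$, and $\psi(t)=0$ otherwise. This standard bump function satisfies $|\hat\psi(u)|\le Ce^{-c\sqrt{|u|}}$. Put

$$\psi_h(t)=\sum_{l\in\mathbb Z}\psi\Big(\frac{t-2\pi l}h\Big),\qquad a(p)=\prod_{i=1}^3\psi_h(p_i),\qquad r(p)=\psi_1(p_1-\pi).$$

We take $\omega$ to be a sufficiently small absolute constant, and

$$h=n^{-36},\qquad\eta=n^{-C_0},\qquad\sigma=\eta h^3n^{-5},$$

with $C_0$ chosen in Step 1. Both gates take values in $[0,1]$, and their supports are more than $1$ apart.

System (3), shifted by $\delta=(\delta^y,\delta^z,\delta^p)$, has an explicit stationary solution. The processes $z_t-\delta^z$ and $p_t-\delta^p$ are independent Ornstein–Uhlenbeck processes with covariance $e^{-|t-s|}I$. For $t\le0$, put

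$$R_t=\omega\int_t^0r(p_s)\,\mathrm ds,\qquad(U_t)_j=\exp\big(i\varphi_j(z_t)+\mathbf 1_{j=1}\,i\theta R_t\big).$$

Variation of constants gives the state at time $0$:

$$y_j=\int_{-\infty}^0e^t\Big(\eta\,a(p_t)(U_t)_j+e^{\mathbf 1_{j=1}i\theta R_t}\delta^y_j\Big)\mathrm dt+\sigma\xi_j. \tag{7}$$

Rotations preserve planar Brownian motion, so $\xi$ is standard Gaussian in $\mathbb R^{2m}$ and independent of the paths of $z$ and $p$. We write $\bar\mu_\theta^\delta$ for the law of $(y,z_0,p_0)$.

**Step 1: realization by networks.** As in Barron (1993), we expand in cosines and then approximate the cosines by sigmoids.

Let $\iota$ be the $2\pi$-periodic sawtooth, equal to $t$ on $(-\pi,\pi)$, convolved with $\psi/\int\psi$. Then $\iota(t)=t$ for $|t|\le2$. Replace $x_1,x_2$ by $\iota(x_1),\iota(x_2)$ in the turning term of (3). Every real component of the nonlinear drift is now a sum of at most two terms of the form

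$$\eta\,\Psi(Ax)\quad\text{(writing)}\qquad\text{or}\qquad\theta\omega\,\Psi(Ax)\quad\text{(turning)}.$$

Here $\Psi$ is $2\pi$-periodic in at most four variables, and $Ax$ does not involve the component's own variable. For writing terms, $\|A\|\le\mathrm{poly}(n)$ and $|\hat\Psi_l|\le Ce^{-c\sqrt{h|l|}}$. For turning terms, $\|A\|=1$ and $|\hat\Psi_l|\le Ce^{-c\sqrt{|l|}}$.

Truncate each Fourier series at $|l|\le n^3/h$, and write it as a sum of shifted cosines. Replace each cosine by the network of Lemma 7, with $R=\mathrm{poly}(n)$ large enough to cover $\|x\|_\infty\le n$. This gives MLP drifts $f_\theta=-x+g_\theta$ of polynomial size, with the stated graph and the stated dependence on $\theta$. They are exponentially close to the drifts of (3) on

$$G=\{\|x\|_\infty\le n,\ |y_1|\le2\}.$$

Apart from its prefactor, each term has supremum and Lipschitz constant at most $C\sum_l|\hat\Psi_l|(1+|l|\,\|A\|)$ on all of $\mathbb R^d$. For $g_\theta$, both quantities are therefore at most $C\omega+\eta\,\mathrm{poly}(n)$, where the polynomial does not depend on $C_0$. For small $\omega$ and large $C_0$, this is at most $\frac14$. Thus $f_\theta\in\mathcal M_d(1/\sigma)$.

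The Fourier coefficients can be computed to exponential accuracy by the trapezoidal rule. Units that approximate the same cosine share their input weights, so rounding to polynomially many bits changes these bounds by exponentially small amounts.

For $\|\delta\|_\infty\le1$, formula (7) shows that $\bar\mu^\delta_\theta(G^c)$ is exponentially small. Off $G$, the drift error is at most $C(1+|x|)$. Hence the mean square drift error under $\bar\mu_\theta^\delta$ is exponentially small. Run the shifted network model from $\bar\mu_\theta^\delta$ for time $n$. By (4), its law stays exponentially close to $\bar\mu_\theta^\delta$. By Lemma 1(a), it ends exponentially close to $\mu_\theta^\delta$. Therefore

$$\mathrm{TV}(\mu_\theta^\delta,\bar\mu_\theta^\delta)\le e^{-cn}.$$

Second moments are polynomially bounded, so the means are exponentially close as well. It suffices to prove (i)–(iii) for $\bar\mu_\theta^\delta$.

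**Step 2: proof of (i).** By (7), the shift $te_1$ changes the mean of $x_2=\operatorname{Im}y_1$ by $\theta\lambda t$, where

$$\lambda=\int_{-\infty}^0e^s\,\mathbb E\sin R_s\,\mathrm ds.$$

This number does not depend on $n$. From $\sin R\ge R-R^3/6$ and $0\le R_s\le\omega|s|$, we get $\lambda\ge\omega\,\mathbb Er(p_0)-\omega^3>0$.

**Step 3: proof of (ii).** Here $\delta=0$. We construct a statistic whose mean has the sign of $\theta$.

*A short lattice vector.* The vectors $v'\in\{0,1\}^{m-n}$ with $v'_1=1$ are pairwise linearly independent modulo $q$. The vectors $D^\top v'\bmod q$ are thus uniform and pairwise independent. By Chebyshev's inequality, one of them is zero except with probability $q^n2^{-(m-n-1)}$, which is exponentially small. Fix such a $v'$ and put $v=(v',D^\top v'/q)\in\mathbb Z^m$. Then

$$v_1=1,\qquad\|v\|_1\le2n^3,\qquad M^\top v=(v',0),\qquad|v'|\le n.$$

*The statistic.* Define

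$$F(y)=\min_j|y_j|\cdot\sin\Big(\sum_jv_j\arg y_j\Big),$$

with $F=0$ if some $y_j=0$. This function is continuous and positively homogeneous of degree one. Differentiation shows that it is $3n^3$-Lipschitz in the maximum norm. Also,

$$F(U_t)=\sin\big(2\pi n^{-2}(v',0)\cdot z_t+\theta R_t\big).$$

Let $w(\mathrm dt)=e^ta(p_t)\,\mathrm dt$ on $[-n,0]$. Write $Z$ for its total mass, and put $V=\int U_t\,w(\mathrm dt)$. By (7), $\|y-\eta V-\sigma\xi\|_\infty\le\eta e^{-n}$.

We use two bounds on a Gaussian in $\mathbb R^3$ with arbitrary mean and covariance $\varrho I$, $\varrho\le1$, reduced modulo $2\pi$. Its density is at most $C\varrho^{-3/2}$, and it is at least $c$ if $\varrho\ge\frac12$. In particular, $\bar a:=\mathbb Ea(p_0)$ lies between $ch^3$ and $Ch^3$.

*The main term.* We have $\mathbb E[r(p_s)\mid p_t]\ge c$ for $s\ge t+1$. Hence

$$\mathbb E[a(p_t)\sin R_t]\ge\bar a\big(c\,\omega(|t|-1)_+-\omega^3|t|^3/6\big).$$

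Since $z$ and $p$ are independent and $\omega$ is small, there is an absolute $c_1>0$ with

$$\theta\,\mathbb E\int F(U_t)\,w(\mathrm dt)=e^{-2\pi^2|v'|^2/n^4}\,\mathbb E\int\sin R_t\,w(\mathrm dt)\ge c_1h^3. \tag{8}$$

*Writing occurs in isolated bursts.* We compare $F(V)$ with the integral in (8). Both vanish if $Z=0$. If $Z>0$, homogeneity gives $F(V)=ZF(V/Z)$, and so

$$\Big|F(V)-\int F(U_t)\,w(\mathrm dt)\Big|\le\frac{3n^3}Z\iint\|U_s-U_t\|_\infty\,w(\mathrm ds)\,w(\mathrm dt). \tag{9}$$

Split the double integral at $|s-t|=\tau:=n^{-16}$. Since $\|M\|_F\le3n^{11/2}$, we have $\mathbb E[\|U_s-U_t\|_\infty\mid p]\le n^4\sqrt\tau$ for $|s-t|\le\tau$ and large $n$. These pairs contribute at most $3n^7\sqrt\tau\,\mathbb EZ=O(h^3/n)$ to the expectation of (9).

Let $\Gamma$ be the $w\otimes w$ mass of the remaining pairs. The density bound gives

$$\mathbb E\Gamma\le Ch^6\tau^{-3/2}=Cn^{24}h^6.$$

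Next, divide $[-n,0]$ into $n/h^2$ intervals of length $h^2$. Except with exponentially small probability, $p$ moves by at most $nh$ within each interval. In that case, $Z>0$ forces $p$ to be within $2nh$ of $2\pi\mathbb Z^3$ at some endpoint. A union bound gives $\mathbb P(Z>0)\le Cn^4h$.

As $\Gamma\le Z^2$, we have $\Gamma/Z\le\sqrt\Gamma$. By Cauchy–Schwarz, the remaining pairs contribute at most

$$6n^3\sqrt{\mathbb E\Gamma\cdot\mathbb P(Z>0)}\le Cn^{17}h^{7/2}=O(h^3/n).$$

*Conclusion.* The noise $\sigma\xi$ changes $\mathbb EF$ by $O(n^4\sigma)=O(\eta h^3/n)$. Together with (8) and (9), this gives $\theta\,\mathbb E_{\bar\mu_\theta}F\ge c_1\eta h^3/2$ for large $n$. Also $\mathbb E_{\bar\mu_\theta}F^2\le\mathbb E|y_1|^2\le3\eta^2$. By Cauchy–Schwarz,

$$(c_1\eta h^3)^2\le\big(\mathbb E_{\bar\mu_+}F-\mathbb E_{\bar\mu_-}F\big)^2\le12\eta^2\,\mathrm{TV}(\bar\mu_+,\bar\mu_-).$$

Thus $\mathrm{TV}(\bar\mu_+,\bar\mu_-)\ge ch^6$, which proves (ii).

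**Step 4: proof of (iii).** Suppose that, for some polynomial $T$ and infinitely many $n$, an algorithm runs in time $T$ and succeeds with probability at least $\frac12+1/T$. We use it to distinguish the two cases of Lemma 6.

The reduction receives $D$ and a list of challenge vectors. It builds $(f_+,f_-)$ from $D$ and draws $\theta$ uniformly. It answers each query $\delta$, for which $\delta^y_1=0$, as follows, using fresh randomness and fresh challenges.

*Discretization.* Let $\mathbb T$ be a grid of spacing $\Delta$ in $[-n,0]$ that contains $0$. Replace $R_t$ by $\omega\Delta\sum_{s\in\mathbb T,\,s>t}r(p_s)$, and replace (7) by

$$y=\delta^y+\eta\Delta\sum_{t\in\mathbb T}e^ta(p_t)U_t+\sigma\xi. \tag{10}$$

The integrands have polynomial Lipschitz constants, so the expected change in $y$ is at most $\mathrm{poly}(n)(\sqrt\Delta+e^{-n})$. Since $\xi$ is an independent Gaussian, the law of $(y,z_0,p_0)$ changes in total variation by at most this amount divided by $\sigma$. Choose $1/\Delta$ polynomial so that this error is below $1/(4T^2)$.

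*Separating writes from turns.* Sample $p$ on $\mathbb T$. Call $t\in\mathbb T$ a *write time* if $a(p_t)>0$ and a *turn time* if $r(p_t)>0$. Increments of $p$ over time $1/n$ have variance at most $2/n$ per coordinate. By a union bound, every write time is at least $1/n$ from every turn time, except with exponentially small probability. If this separation fails, answer $0$.

Otherwise, let $t_1<\dots<t_J$ be the turn times, and put $t_0=-n-1$. For $1\le j\le J$, define

$$I_j=(t_{j-1},t_j),\qquad b_j(t)=\min\{1,\ n\operatorname{dist}(t,\mathbb R\setminus I_j)\}.$$

Then $b_j=1$ at the write times in $I_j$. It vanishes at all other write times and at $0$. The angle $R_t$ takes a single value $R^{(j)}$ on the write times in $I_j$, and it vanishes after $t_J$.

*Extracting the LWE error from the path.* The reproducing kernel Hilbert space of $e^{-|t-s|}$ has squared norm $\frac12\int(b'^2+b^2)$. In this space, the $b_j$ are orthogonal and have squared norms at most $2n\le n^2$. By Bessel's inequality,

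$$e^{-|t-s|}-n^{-2}\sum_jb_j(t)b_j(s)$$

is positive semidefinite. Sample a Gaussian process $z^\circ$ on $\mathbb T$ with mean $\delta^z$ and independent coordinates that have this covariance. For independent $\zeta_j\sim\mathcal N(0,n^{-6}I_m)$, the process

$$z_t=z_t^\circ+n^2\sum_jb_j(t)\zeta_j$$

has exactly the required Ornstein–Uhlenbeck law given $p$. It satisfies $z_0=z_0^\circ$. At write times in $I_j$,

$$\varphi(z_t)=\varphi(z_t^\circ)+2\pi M\zeta_j.$$

Thus the sample $(y,z_0,p_0)$ in (10) depends on $\zeta_j$ only through $M\zeta_j\bmod1$. The reduction substitutes a challenge vector $u^{(j)}$ for this quantity and returns the sample.

*The two cases.* If the challenges have the form $M\zeta\bmod1$, the at most $T$ answers are jointly within $1/(2T)$ of the true answers in total variation, for large $n$. The algorithm then finds $\theta$ with probability at least $\frac12+1/(2T)$.

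If the challenges are uniform, $\theta$ enters the answers only through the angles $2\pi u^{(j)}_1+\theta R^{(j)}\bmod2\pi$. These angles are uniform and independent of $\theta$ and of all other randomness. The algorithm then finds $\theta$ with probability exactly $\frac12$.

Checking the algorithm's output therefore distinguishes the two cases with advantage $1/(2T)$, which contradicts Lemma 6. ∎
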